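# Sharp minimax asymptotics for a maximum of quantiles: multi-stage designs and extreme levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be the supremum over $p\in[0,1]^l$ of the $\alpha$-quantiles of $m(p,X)$, where $m$ is measurable and $X$ has a known distribution without atoms. We study the minimax number of evaluations of $m$, made in $k$ stages, that is needed to estimate $M$ within $\epsilon$ with probability $1-\beta$, as $\epsilon,\beta\to0$. For fixed $\alpha$, under the density and Hölder conditions of Enss et al. (2014) with known constants, we determine this number up to a factor $1+o(1)$, uniformly in $k$. Under a weaker one-sided condition we determine its order uniformly in $\alpha$ as well, and its exact constant outside a transition range between central and extreme levels. The lower bounds allow both arguments of $m$ to be chosen freely. We also prove a finite sample bound which removes the logarithmic factor from the main theorem of Enss et al. when the number of stages is unrestricted.

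*AMS classification:* Primary 62G05; secondary 62L05, 62C20, 62G32.

*Key words and phrases:* Maximal quantile, exact minimax constant, multi-stage design, extreme quantile.

## 1 Introduction

Let $m(p,X)$ be the output of a simulation model. Here $p\in\mathcal P=[0,1]^l$ is a parameter, $X$ is an $\mathbb R^d$-valued random input with known distribution, and $m$ is a measurable real function that is expensive to evaluate. Put
$$G_p(y)=\mathbf P\{m(p,X)\le y\},\qquad q_{p,\alpha}=\min\{y:G_p(y)\ge\alpha\}\qquad(0<\alpha<1).$$
The quantity to be estimated is $M=\sup_{p\in\mathcal P}q_{p,\alpha}$, which we always assume to be finite.

Enss, Götz, Kohler, Krzyżak and Platz (2014) introduced this problem in order to bound stresses in a truss structure, where levels $\alpha$ close to one are of interest. They use two conditions.

**(D)** For every $p$, $G_p$ has a continuous derivative greater than $c_1>0$ on $[q_{p,\alpha}-\delta,q_{p,\alpha}+\delta]$.

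**(H)** $|q_{p,\alpha}-q_{p',\alpha}|\le C\|p-p'\|_\infty^r$ for all $p,p'$, where $0<r\le1$.

Let $\omega(h)=\sup_{\|p-p'\|_\infty\le h}|q_{p,\alpha}-q_{p',\alpha}|$. Their Theorem 1 states that under (D) a maximum of local empirical quantiles, based on $n$ evaluations, has error
$$O_{\mathbf P}\Big(\frac{\log n}{\sqrt{nh_n^l}}+\omega(h_n)\Big).\tag{1}$$
Under (H) this gives the rate $(\log^2n/n)^{r/(2r+l)}$. They give no lower bound for this problem.

We allow the evaluations to be made in $k$ stages, so that $k=1$ contains their setting. Theorem 1 replaces $\log n$ in (1) by the square root of a $k$ times iterated logarithm, and by a constant if $k$ is unrestricted.

Our main results concern the minimax number of evaluations for accuracy $\epsilon$ and error probability $\beta$, where $X$ has no atoms and $\epsilon,\beta\to0$ at any relative speed. For fixed $\alpha$, under (D) and (H), Theorem 3 shows that this number is asymptotically
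$$\kappa\,(2\epsilon)^{-2-l/r}\big(\sqrt{\log(1/\beta)}+\sqrt\lambda\big)^2 .$$
The constant $\kappa$ is explicit. Up to a bounded term, $\lambda$ is $\log(\epsilon^{-l/r}/\beta)$ for $k=1$ and the $k$ times iterated logarithm of $\epsilon^{-l/r}$ for $k\ge2$. Theorem 2 replaces (D) and (H) by a single inequality near one parameter value and lets $\alpha$ vary. At extreme levels a different formula holds, with a different power of $\epsilon$, and the advantage of several stages can disappear.

Our estimates discard candidates stage by stage and return the largest score that a candidate had when it was discarded. As a result, errors do not accumulate over the stages, and no regularity is needed away from the maximizer. For the lower bound we weaken the alternative in the first stage only. We then show that its likelihood ratio can gain at most one exponentiation in each further stage.

Exact constants for non-sequential Gaussian models go back to Korostelev (1993) for the supremum norm and to Lepskii (1993) for the maximum of a signal. The cone-shaped alternatives and the shift by half the detectable height come from this line of work. Heimrich, Kohler and Kristl (2020) derive rates for quantile curves in simulation models. Belitser, Ghosal and van Zanten (2012) study two-stage estimation of a nondegenerate maximum of a regression function.

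For sequential optimization, bounds with logarithmic factors are given by Wang, Balakrishnan and Singh (2018) for means and by Torossian, Garivier and Picheny (2019) for quantiles. Paquier et al. (2026) obtain the rate $(\log n/n)^{r/(2r+l)}$ for the optimization error in regression, and state that sequential designs cannot improve it. We do not use that statement. By Theorem 1, its analogue for estimating $M$ is false.

The closest sequential result with an exact constant is that of Zhao (2026), on Lipschitz optimization under Gaussian noise. There the number of stages is unrestricted, and $\beta\to0$ is taken before $\epsilon\to0$. The geometric factor $(l+1)(l+2)/2^l$ found there reappears in our $\kappa$ for $r=1$. That paper also averages over a continuously placed alternative, as we do.

For finitely many alternatives, the median elimination of Even-Dar, Mannor and Mansour (2006) removes the logarithm. Agarwal et al. (2017) show that a limited number of rounds costs an iterated logarithm. Hassidim, Kupfer and Singer (2020) find a leading constant that is optimal among elimination algorithms. See also Haupt, Castro and Nowak (2011). Our elimination schedule is adapted from these papers, and they suggest the orders in Theorem 1. We also use the bound of Chernoff (1952), the intermediate hypotheses of Hoeffding (1965), and the truncated second moment method (see Ingster and Suslina (2003)). To our knowledge, Theorems 2 and 3 are new.

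We write $\bar\alpha=1-\alpha$, $L=\log(1/\beta)$ and $x_+=\max\{x,0\}$, and $I_A$ for the indicator of $A$. For $x\ge1$ let
$$\log_1x=\max\{1,\log x\},\qquad\log_{j+1}x=\log_1(\log_jx),\qquad\log_\infty x=1 .$$
Then $|\log_jx-\log_jy|\le|\log(x/y)|$. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is eventually bounded away from $0$ and $\infty$. The Kullback–Leibler divergence from the Bernoulli law with mean $\bar\alpha+x$ to the one with mean $\bar\alpha+x'$ is
$$D(x,x')=\int_x^{x'}\frac{t-x}{(\bar\alpha+t)(\alpha-t)}\,dt .\tag{2}$$

Section 2 defines the estimates and Section 3 states the results. Section 4 treats two examples, and Section 5 contains the proofs.

## 2 Definition of the estimates

A *$k$-stage procedure with budget $n$* may use a random element $\xi$. In each of at most $k$ stages it selects finitely many pairs $(p_i,x_i)$, measurably in $\xi$ and the values seen in earlier stages, and evaluates $m$ at these pairs. It never makes more than $n$ evaluations in total, and it returns a real number. For $k=\infty$ the number of stages is unrestricted. To *sample at $p$* means to evaluate $m(p,X')$ for a new independent copy $X'$ of $X$.

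**The elimination scheme.** Given $K$ candidates and a number $b\ge4$, set
$$\lambda_j=\log_{k-j+1}K,\qquad K_j=\Big\lfloor\frac{K\lambda_1}{b^{j-1}\lambda_j}\Big\rfloor\qquad(1\le j\le k),$$
and $K_{k+1}=0$ if $k<\infty$. The $\lambda_j$ are nondecreasing, and the $K_j$ go from $K$ to $0$ in finitely many steps.

Initially all candidates are active. In stage $j$ each of the $K_j$ active candidates receives a score computed from new samples. The $K_{j+1}$ candidates with the highest scores stay active, with ties broken in a fixed order, and the others are discarded. Let $\tilde M$ be the largest score that any candidate had in the stage in which it was discarded.

**First estimate.** Let $0<h\le1$ and $nh^l\ge2$. Divide $\mathcal P$ into $K=\lceil1/(2h)\rceil^l\le h^{-l}$ congruent cubes, and let the candidates be the set $\mathcal P_h$ of their centers. Take $b=4$. In stage $j$, sample
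$$N_j=\lfloor2^{j-2}n\lambda_j/(K\lambda_1)\rfloor$$
times at each active center, and use the empirical $\alpha$-quantile as its score. Set $\hat M_{n,k}=\tilde M$. The budget is respected because $K_jN_j\le2^{-j}n$.

**Second estimate.** This estimate is designed for the following condition, in which $r,\gamma,C,c_1,\delta$ are positive and $c_1\delta^\gamma\le\alpha$.

**(A)** There is $p^*\in\mathcal P$ such that
$$G_p(M-t)\le\alpha-c_1\big(t-C\|p-p^*\|_\infty^r\big)^\gamma\quad\text{whenever } p\in\mathcal P\text{ and }C\|p-p^*\|_\infty^r<t\le\delta .$$

Conditions (D) and (H) imply (A) with $\gamma=1$ and $p^*$ a maximizer of $q_{p,\alpha}$. Condition (A) also allows atoms, vanishing densities and discontinuous quantile curves.

For $0<2\epsilon\le\min\{\delta,C\}$ put
$$h=(2\epsilon/C)^{1/r},\qquad\Delta=c_1(2\epsilon)^\gamma,\qquad\phi(u)=(1-\|u\|_\infty^r)_+^\gamma\quad(u\in\mathbb R^l),$$
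$$\lambda=\begin{cases}L+\log_1(h^{-l}),&k=1,\\ \log_k(h^{-l}),&k\ge2,\end{cases}\qquad w=\log(e+\Delta/\bar\alpha),$$
and for $0\le s\le1$ put
$$J_s(x)=\int_0^x(x-t)\Big(\frac{\bar\alpha^{1-s}}{(\bar\alpha+t)^{2-s}}+\frac1\alpha\Big)dt .$$
Fix $\eta\in(0,1/2)$, and let $s$ minimize
$$\Psi(s)=\frac{\lambda/s+L/(1-s)}{h^l\int J_s(\Delta\phi(u))\,du}$$
over $[\eta,1)$. Define
$$\mathcal V=\{v\in\mathbb Z^l:\eta(\|v\|_\infty+1)<1\},\qquad V=|\mathcal V|,\qquad b=8V/\eta^2,$$
$$\Delta_v=\Delta\big(1-\eta^r(\|v\|_\infty+1)^r\big)^\gamma,\qquad H=s(1-s)\sum_{v\in\mathcal V}J_s(\Delta_v).$$

The candidates are the $K$ points $z\in\mathbb Z^l\cap[0,1/(\eta h)]^l$, and $z+\mathcal V$ is the *window* of $z$. To a *site* $i\in\mathbb Z^l$ we attach the coordinatewise projection $p(i)$ of $\eta hi$ onto $\mathcal P$. Put
$$A_j=L+\lambda_j+jb,\qquad B_j=L+jb,$$
except that $A_1=\eta^2L+\lambda_1+b$ if $k\ge2$.

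In stage $j$, take $N_j=\lceil((1-s)A_j+sB_j)/H\rceil$ samples $Y_{i,1},\dots,Y_{i,N_j}$ at $p(i)$, for every site $i$ in the union of the active windows. The function
$$T_z(y)=\sum_{v\in\mathcal V}\sum_{t=1}^{N_j}\Big(I_{\{Y_{z+v,t}>y\}}\log\frac{\bar\alpha+\Delta_v}{\bar\alpha}+I_{\{Y_{z+v,t}\le y\}}\log\frac{\alpha-\Delta_v}{\alpha}\Big)$$
is nonincreasing and right continuous. The score of $z$ is the weighted local quantile
$$\inf\{y:T_z(y)\le A_j-B_j\}\in[-\infty,\infty].$$
The estimate is $\tilde M+\epsilon$, or $0$ if $\tilde M$ is infinite.

## 3 Main results

We begin with the finite sample bound.

**Theorem 1** *Let $m$ be measurable, $k\in\mathbb N\cup\{\infty\}$, $0<h\le1$, $nh^l\ge2$ and $\beta\in(0,1)$. Suppose that*
$$\tau=3\sqrt{\frac{L+\log_k(h^{-l})}{nh^l}}<\min\{\alpha,\bar\alpha\}.$$
*Then with probability at least $1-\beta$*
$$\max_{p\in\mathcal P_h}q_{p,\alpha-\tau}\le\hat M_{n,k}\le\max_{p\in\mathcal P_h}q_{p,\alpha+\tau}.\tag{3}$$
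*If (D) holds and $\tau<c_1\delta$, then (3) implies $|\hat M_{n,k}-M|\le\tau/c_1+\omega(h)$.*

The estimate does not depend on $\beta$, $c_1$ or $\delta$. Under (D) and $nh_n^l\to\infty$ we therefore have, in place of (1),
$$|\hat M_{n,\infty}-M|=O_{\mathbf P}\big((nh_n^l)^{-1/2}+\omega(h_n)\big).$$
Under (H), the choice $h_n=n^{-1/(2r+l)}$ gives the rate $n^{-r/(2r+l)}$.

For a class $\mathcal M$ of functions $m$, let $n_k^*(\epsilon,\beta,\mathcal M)$ be the smallest budget of a $k$-stage procedure $\hat M$ with
$$\sup_{m\in\mathcal M}\mathbf P\{|\hat M-M|>\epsilon\}\le\beta .$$

**Theorem 2** *Assume that $X$ has no atoms, and fix $r,\gamma,C,\delta>0$. Let $\epsilon\to0$ and $\beta\to0$, while $k\in\mathbb N\cup\{\infty\}$, $\alpha\in(0,1)$ and $c_1\in(0,\alpha\delta^{-\gamma}]$ vary arbitrarily. Let $\mathcal M_A$ consist of all measurable $m$ satisfying (A), and write $n^*=n_k^*(\epsilon,\beta,\mathcal M_A)$.*

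*a) In all cases*
$$n^*\asymp\frac{\alpha\bar\alpha+\Delta}{\Delta^2h^l}\Big(L+\frac\lambda w\Big).$$

*b) (Central levels.) If $\Delta/\bar\alpha\to0$, then*
$$n^*\sim\frac{2\alpha\bar\alpha\,(\sqrt L+\sqrt\lambda)^2}{\Delta^2h^l\int\phi^2}.$$

*c) (Extreme levels.) If $\Delta/\bar\alpha\to\infty$, then*
$$n^*\sim\frac{\mu}{\Delta h^l\int\phi},\qquad\text{where }\ \mu=\inf_{\theta>0}\frac{L+\theta\lambda/w}{1-e^{-\theta}} .$$

*d) If $\lambda/L\to0$, in particular if $k=\infty$, then at all levels*
$$n^*\sim\frac{L}{h^l\int D(0,\Delta\phi(u))\,du}.$$

At a fixed level, the stronger conditions of Enss et al. do not reduce the cost.

**Theorem 3** *Assume that $X$ has no atoms. Fix $\alpha\in(0,1)$, $r\in(0,1]$ and $C,c_1,\delta>0$ with $c_1\delta<\min\{\alpha,\bar\alpha\}$. Let $\mathcal M_{DH}$ consist of all measurable $m$ satisfying (D) and (H). As $\epsilon,\beta\to0$, uniformly in $k\in\mathbb N\cup\{\infty\}$,*
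$$n_k^*(\epsilon,\beta,\mathcal M_{DH})\sim\kappa\,\frac{(\sqrt L+\sqrt\lambda)^2}{(2\epsilon)^{2+l/r}},\qquad\kappa=\frac{\alpha(1-\alpha)(l+r)(l+2r)\,C^{l/r}}{2^l\,r^2\,c_1^2}.$$

The restriction on $c_1\delta$ is necessary for (D) to hold at all. Solving for $\epsilon$ gives the best accuracy for a given budget.

**Corollary 1** *In the setting of Theorem 3 fix $k\in\mathbb N$, and put*
$$\epsilon_n=\frac12\Big(\frac{\kappa\log_k(n^{l/(2r+l)})}{n}\Big)^{r/(2r+l)} .$$
*The infimum of $\sup_{m\in\mathcal M_{DH}}\mathbf P\{|\hat M-M|>c\,\epsilon_n\}$ over all $k$-stage procedures with budget $n$ tends to zero if $c>1$. It has a positive lower limit if $0<c<1$.*

**Proof.** If $\beta_n\to0$ and $\log(1/\beta_n)=o(\log_kn)$, Theorem 3 gives
$$n_k^*(c\epsilon_n,\beta_n,\mathcal M_{DH})\sim c^{-2-l/r}n .$$
This proves the first assertion. If $c<1$ and the infimum tended to zero along a subsequence, it would lie below some such $\beta_n$ there. Then $n_k^*\le n$ along that subsequence, a contradiction. □

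**Remark 1.** In Theorem 3, one stage costs at least $4-o(1)$ times as much as an unrestricted design, however small $\beta$ is. A design with $k\ge2$ stages is asymptotically as good as an unrestricted one if and only if $\log_k(1/\epsilon)=o(L)$.

**Remark 2.** The second estimate uses the constants in (A). We do not determine the exact constant for fixed $\beta$. In the transition range $\Delta\asymp\bar\alpha$ we obtain only the order, unless d) applies. The lower bounds are minimax bounds over measurable $m$, so smoothness of $m$ in $x$ may permit faster rates.

## 4 Application to two examples

Both examples are analytical. Let $m(p,x)=f(p)+x$, where $f$ satisfies the inequality in (H), and let $\alpha\ge1/2$, $\gamma=1$ and $\delta=1/2$.

If $X$ is standard exponential, then (A) holds with $c_1=\bar\alpha$. Hence $\Delta/\bar\alpha=2\epsilon$, and Theorem 2 b) applies however fast $\alpha$ tends to one. The resulting budget depends on the level only through the factor $\alpha/(1-\alpha)$.

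If $X$ is uniform on $[0,1]$, then (A) holds with $c_1=1$, and the transition occurs at $1-\alpha\asymp\epsilon$. Suppose that $1-\alpha\le\epsilon^2$. Then $w\ge\log(1/\epsilon)$, so $\lambda/w=o(L)$ and $\mu\sim L$ for every $k$. By Theorem 2 c),
$$(1+o(1))\,\frac{(l+r)C^{l/r}}{2^lr}\cdot\frac{\log(1/\beta)}{(2\epsilon)^{1+l/r}}$$
evaluations in a single stage suffice. Over $\mathcal M_A$, further stages bring no first order gain at these levels.

## 5 Proofs

### 5.1 Auxiliary results

The first two lemmas give the upper bounds and the last two give the lower bounds. Limits are taken along a sequence of parameters as in Theorem 2. Along such a sequence $h\to0$, $L\to\infty$ and $\Delta/\alpha\le(2\epsilon/\delta)^\gamma\to0$. Asymptotic arguments refer to all sufficiently late terms.

**Lemma 1** *In the elimination scheme, $\tilde M$ is at least the smallest score received by any given candidate. If $\tilde M>y$, then in some stage $j$ more than $K_{j+1}$ scores exceed $y$. If, given the past, each score of stage $j$ exceeds $y$ with probability at most $a_j$, then the latter event has probability at most $b^je^{\lambda_j}a_j$ for this $j$.*

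**Proof.** Every candidate is eventually discarded, which gives the first claim. If a discarded score exceeds $y$, so do the $K_{j+1}$ retained ones, which gives the second. For $j<k$ we have
$$K/(K_{j+1}+1)\le b^j\lambda_{j+1}\le b^je^{\lambda_j},$$
and for $j=k$ we have $K\le e^{\lambda_k}$. The third claim follows from Markov's inequality. □

**Lemma 2** *In the setting of Theorem 2, $n^*\le(1+o(1))\inf_{0<s<1}\Psi(s)$.*

**Proof.** We analyze the second estimate for fixed $\eta$.

*Step 1: a single score.* Taylor's formula gives, for $0\le x<\alpha$,
$$1-x\le\bar\alpha^{1-s}(\bar\alpha+x)^s+\alpha^{1-s}(\alpha-x)^s\le1-s(1-s)J_s(x),\tag{4}$$
where the left inequality holds because the two summands are at least $\bar\alpha$ and $\alpha-x$.

Every sample exceeds $M$ with probability at most $\bar\alpha$, and each summand of $T_z(y)$ is increasing in $I_{\{Y>y\}}$. Hence (4) yields $\mathbf Ee^{sT_z(M)}\le e^{-N_jH}$, conditionally on the past. So any score in stage $j$ exceeds $M$ with conditional probability
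$$\mathbf P\{T_z(M)>A_j-B_j\}\le e^{-s(A_j-B_j)-N_jH}\le e^{-A_j}.\tag{5}$$

Let $z^*$ be the coordinatewise integer part of $p^*/(\eta h)$. For $v\in\mathcal V$,
$$\|p(z^*+v)-p^*\|_\infty\le\eta h(\|v\|_\infty+1)<h .$$
By (A), a sample at this site exceeds $M-2\epsilon$ with probability at least $\bar\alpha+\Delta_v$. Hence (4) yields $\mathbf Ee^{-(1-s)T_{z^*}(M-2\epsilon)}\le e^{-N_jH}$. If $z^*$ is active in stage $j$, its score is therefore at most $M-2\epsilon$ with conditional probability at most
$$e^{(1-s)(A_j-B_j)-N_jH}\le e^{-B_j}.\tag{6}$$

*Step 2: the error probability.* By Lemma 1 and (6),
$$\mathbf P\{\tilde M\le M-2\epsilon\}\le\sum_je^{-B_j}\le\beta/4 .$$
By Lemma 1 and (5), the stages with $A_j=L+\lambda_j+jb$ contribute at most $\beta\sum_j(be^{-b})^j\le\beta/4$ to $\mathbf P\{\tilde M>M\}$.

It remains to treat stage 1 when $k\ge2$. A window meets at most $2^lV$ windows, itself included. So if $K_2+1$ scores exceed $M$, then $i=\lceil(K_2+1)/(2^lV)\rceil$ of them belong to pairwise disjoint windows. Scores of disjoint windows are independent. This event therefore has probability at most
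$$\binom Ki e^{-iA_1}\le\big(e\,2^lV\,b\,e^{\lambda_1-A_1}\big)^i\le\big(2^lV\beta^{\eta^2}\big)^i .$$
This is eventually at most $\beta/4$, because $\beta\to0$ and $K_2+1\ge K/(b\log_1K)\to\infty$. Thus $M-2\epsilon<\tilde M\le M$ with probability at least $1-\beta$.

*Step 3: the budget.* Put $E=(1-s)\lambda+sL$. Then $E\ge\eta L\to\infty$. Also $K\sim(\eta h)^{-l}$, so $\lambda_1=\log_k(h^{-l})+O(1)$. It follows that
$$(1-s)A_1+sB_1\le(1+2\eta)E,$$
and for $j\ge2$
$$(1-s)A_j+sB_j=L+(1-s)\lambda_j+jb\le j\,\frac{\lambda_j}{\lambda_1}\cdot\frac{2E}{\eta}.$$
By (4), $H\le V\Delta\to0$, so rounding changes $N_j$ by a factor $1+o(1)$, uniformly in $j$. Stage 1 uses $(1+o(1))K$ sites, and stage $j\ge2$ uses at most $VK_j$ sites. Since $\sum_{j\ge2}jb^{1-j}\le4/b$, the total number of evaluations is at most
$$(1+3\eta+o(1))\frac{KE}{H}=(1+3\eta+o(1))\frac{\lambda/s+L/(1-s)}{h^l\eta^l\sum_vJ_s(\Delta_v)}.\tag{7}$$

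*Step 4: letting $\eta\to0$.* The function $J_s$ is convex and increasing, and $J_s(x)/x^2$ is nonincreasing. Hence $t\mapsto J_s(\Delta t)/J_s(\Delta)$ is at least $t^2$ and is 2-Lipschitz on $[0,1]$, for all values of the parameters. The step function with value $\Delta_v/\Delta$ on $\eta v+[0,\eta)^l$, $v\in\mathcal V$, and zero elsewhere, tends to $\phi$ in $L_1$. Therefore
$$\eta^l\sum_vJ_s(\Delta_v)\Big/\int J_s(\Delta\phi)\to1\qquad(\eta\to0),$$
uniformly in $s$, $\alpha$ and $\Delta$.

Finally, $J_s(x)$ is nondecreasing in $s$. For $s_0\in(0,1)$ and $s_1=s_0+\eta(1-s_0)\ge\eta$ this gives $\Psi(s_1)\le\Psi(s_0)/(1-\eta)$. So the restriction $s\ge\eta$ costs at most a factor $1/(1-\eta)$. The lemma follows from (7). □

The next lemma shows that, in the worst case, choosing the $x_i$ is no better than sampling. We may assume that a procedure never evaluates a pair twice. Indeed, a repeated request can be answered from memory while an unused pair is evaluated in its place. This changes neither the budget nor the stages.

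**Lemma 3** *Let $X$ have no atoms, and let $F_p$ $(p\in\mathcal P)$ be distribution functions that depend measurably on $p$. Suppose that a procedure as above satisfies $\mathbf P\{|\hat M-M|>\epsilon\}\le\beta$ for every measurable $m$ with $G_p=F_p$ for all $p$. Then the same bound holds if its $i$-th request is answered by $F_{p_i}^{-1}(U_i)$, where $U_1,U_2,\dots$ are independent, uniform on $(0,1)$ and independent of $\xi$.*

**Proof.** Any two standard Borel spaces carrying atomless probability measures are related by a measure preserving Borel isomorphism (Kechris (1995), Theorem 17.41). So there is a Borel bijection $T:\mathbb R^d\to[0,1)$ with $T(X)$ uniform.

Let $B$ be an integer larger than the budget $n$. Partition $\mathcal P$ into $B^l$ congruent cubes and $[0,1)$ into the intervals $[j/B,(j+1)/B)$. Call the product of a cube and an interval a *box*. For each cube $Q$ take a uniform random permutation $\sigma_Q$ of $\{0,\dots,B-1\}$ and uniform variables $W_{Q,j}$ on $[0,1)$, all independent. For $p\in Q$ and $j=\lfloor BT(x)\rfloor$ put
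$$U(p,x)=\frac{\sigma_Q(j)+\big((BT(x)+W_{Q,j})\bmod1\big)}{B},\qquad m(p,x)=F_p^{-1}(U(p,x)),$$
where $F_p^{-1}(0)=0$. Every realization of $m$ is measurable and satisfies $G_p=F_p$ for all $p$. Hence the error probability for this random $m$ is at most $\beta$.

Suppose that $(p_i,T(x_i))$ lies in a box not visited before. Given $\xi$ and the earlier values of $U$, the value $U(p_i,x_i)$ is then uniform on a union of at least $B-n$ of the intervals. Its law is within $n/B$ of the uniform law in total variation. So the two runs can be coupled to coincide, except with probability at most $n^2/B+e_B$. Here $e_B$ is the probability that the run with the independent $U_i$ visits some box twice.

The law of that run does not depend on $B$, and its points $(p_i,T(x_i))$ are distinct. Hence $e_B\to0$ as $B\to\infty$, which proves the lemma. □

Now consider $k$-stage procedures with budget $n$ that observe, at each chosen $p_i$, a new Bernoulli variable. Under $\mathbf P_\circ$ its mean is $\bar\alpha$. Under $\mathbf P_u$, $u\in\mathcal P$, its mean is $\bar\alpha+\Delta\phi((p_i-u)/h)$.

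**Lemma 4** *Let $h\to0$, $\beta\to0$ and $\Delta<\alpha$. Suppose that an event $A$, determined by $\xi$ and the observations, satisfies $\mathbf P_\circ(A^c)\le\beta$ and $\mathbf P_u(A)\le\beta$ for all $u\in\mathcal P$.*

*a) We have $nh^l\int D(0,\Delta\phi)\ge(1-\beta)L-\log2$.*

*b) Suppose that $w/\lambda\to0$. Let $s\in[0,1]$ and an integrable function $f\ge0$ on $\mathbb R^l$, both of which may vary along the sequence, satisfy pointwise*
$$D(s\Delta\phi,0)\le\lambda f,\qquad D(s\Delta\phi,\Delta\phi)\le Lf,\qquad D(\Delta\phi,0)\le\lambda^2f .\tag{8}$$
*Then $\liminf nh^l\int f\ge1$.*

**Proof.** By the data processing inequality, any two probability measures satisfy
$$\mathrm{KL}(Q,P)\ge Q(A)\log(1/P(A))-\log2 .\tag{9}$$
The chain rule gives $\mathrm{KL}(\mathbf P_\circ,\mathbf P_u)=\mathbf E_\circ\sum_iD(0,\Delta\phi((p_i-u)/h))$. Applying (9) and integrating over $u\in\mathcal P$ proves a).

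For b), suppose that $nh^l\int f\le(1-\rho)^2$ along a subsequence, for some fixed $\rho\in(0,1)$. Since $w\ge1$, we have $\lambda\to\infty$, and so $k<\infty$.

*Step 1: a weakened alternative.* The first stage is determined by $\xi$. Let $F(u)$ be the sum of $f((p_i-u)/h)$ over its points. Then $\int F\le(1-\rho)^2$, so the set $\{u\in\mathcal P:F(u)\le1-\rho\}$ has volume at least $\rho$. Given $\xi$, draw $U$ from the uniform density $\nu_\xi\le1/\rho$ on this set.

We define three joint laws of $\xi$, $U$ and the observations.

- Under $\mathbf P^0$ the observations follow $\mathbf P_\circ$.
- Under $\mathbf P^1$ they follow $\mathbf P_U$.
- Under $\mathbf Q$ they follow $\mathbf P_U$, except that $\Delta$ is replaced by $s\Delta$ in the first stage.

Then $\mathbf P^1(A)\le\beta/\rho$, and (8) gives $\mathrm{KL}(\mathbf Q,\mathbf P^1)\le(1-\rho)L$. By (9), $\limsup\mathbf Q(A)\le1-\rho$. We reach a contradiction by showing that $\mathbf Q(A^c)\to0$.

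*Step 2: growth of the likelihood ratio.* Let $R_j(u)$ be the likelihood ratio of $\mathbf Q$ to $\mathbf P^0$ for the first $j$ stages, given $\xi$ and $U=u$. Put
$$y_1=\lambda,\qquad y_{j+1}=e^{y_j},\qquad E_j=\{\log R_j(U)\le(1-\rho/2)y_j\}.$$

The likelihood ratio $R$ of one observation is at most $e^w$. For every real $t$ we have $t^2\le(2+t_+)(t-1+e^{-t})$. For $t\le0$ this follows from Taylor's formula, and for $t\ge0$ it is equivalent to $e^{-t}\ge(2-t)/(2+t)$. With $t=\log R$ we obtain
$$R\log^2R\le3w\,(R\log R-R+1).$$
Take expectations under the null law. It follows that under $\mathbf Q$, given $\xi$, $U$ and the earlier stages, the contribution of stage $j$ to the log likelihood ratio has variance at most $3w$ times its mean. We denote this mean by $\mathcal I_j(U)$.

By (8) and the choice of $U$, $\mathcal I_1(U)\le(1-\rho)\lambda$. Chebyshev's inequality gives
$$\mathbf Q(E_1^c)\le12w/(\rho^2\lambda)\to0 .$$

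Let $j\ge2$. The function $\mathcal I_j$ is determined by $\xi$ and the first $j-1$ stages, and $\int\mathcal I_j(u)\,du\le\lambda^2$ by (8). Under $\mathbf P^0$, $U$ is independent of the observations given $\xi$. Hence $\mathbf E^0\mathcal I_j(U)\le\lambda^2/\rho$. On $E_{j-1}$ we have $R_{j-1}(U)\le y_j^{1-\rho/2}$. A change of measure and Markov's inequality give
$$\mathbf Q\big(E_{j-1}\cap\{\mathcal I_j(U)>y_j/8\}\big)\le y_j^{1-\rho/2}\cdot\frac{8\lambda^2}{\rho\,y_j}.$$

On $E_{j-1}$ we also have $\log R_{j-1}(U)\le\log y_j\le y_j/8$. If in addition $\mathcal I_j(U)\le y_j/8$, then $E_j$ can fail only if the contribution of stage $j$ exceeds its mean by $y_j/4$. This has conditional probability at most $6w/y_j$. Since $y_j\ge e^{\lambda+j-2}$ for $j\ge2$, we obtain, whatever the value of $k$,
$$\mathbf Q(E_k^c)\le\mathbf Q(E_1^c)+\Big(\frac{8\lambda^2}{\rho}+6w\Big)\sum_{j\ge2}y_j^{-\rho/2}\to0 .$$

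*Step 3: a second moment bound.* Let
$$Z=\int R_k(u)\,I_{\{\log R_k(u)\le(1-\rho/2)y_k\}}\,\nu_\xi(u)\,du .$$
Then $\mathbf Q(A^c\cap E_k)=\mathbf E_\circ(ZI_{A^c})$.

If $\|u-u'\|_\infty\ge2h$, no observation contributes a nontrivial factor to both $R_k(u)$ and $R_k(u')$. Their product is then itself a likelihood ratio, with mean one given $\xi$. For the other pairs, bound one factor by the truncation level. This gives
$$\mathbf E_\circ Z^2\le1+\rho^{-1}(4h)^le^{(1-\rho/2)y_k}.$$

For $k=1$ we have $y_k=L+\log(h^{-l})$. For $k\ge2$ we have $y_k=\log(h^{-l})$, because $\lambda>1$ means that no truncation occurs in $\log_k(h^{-l})$. In both cases $\beta h^l\le e^{-y_k}$. By the Cauchy–Schwarz inequality,
$$\mathbf Q(A^c\cap E_k)^2\le\beta\,\mathbf E_\circ Z^2\le\beta+\rho^{-1}4^le^{-\rho y_k/2}\to0 .$$
Together with Step 2, this shows $\mathbf Q(A^c)\to0$. □

### 5.2 Proof of Theorem 1

Since $n/K\ge nh^l\ge2$, we have $N_j\ge2^{j-3}nh^l\lambda_j/\lambda_1$. Since $\log_k(h^{-l})\ge\lambda_1$, it follows that
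$$2N_j\tau^2\ge9\cdot2^{j-2}(L+\lambda_j)\ge4j(L+\lambda_j).$$

For every $p$ we have $G_p(q_{p,\alpha+\tau})\ge\alpha+\tau$ and $\mathbf P\{m(p,X)<q_{p,\alpha-\tau}\}\le\alpha-\tau$. By Hoeffding's inequality, the score of $p$ in stage $j$ exceeds $q_{p,\alpha+\tau}$ with conditional probability at most $e^{-2N_j\tau^2}$. The same bound holds for the event that it falls below $q_{p,\alpha-\tau}$.

Apply Lemma 1 with $y=\max_{p\in\mathcal P_h}q_{p,\alpha+\tau}$ and with a candidate that maximizes $q_{p,\alpha-\tau}$. Then (3) fails with probability at most
$$\sum_j(1+4^je^{\lambda_j})\,e^{-4j(L+\lambda_j)}\le2\beta\sum_{j\ge1}(4e^{-3})^j\le\beta .$$

Under (D) and $\tau<c_1\delta$ we have $|q_{p,\alpha\pm\tau}-q_{p,\alpha}|\le\tau/c_1$. Every point of $\mathcal P$ is within distance $h$ of $\mathcal P_h$, so $0\le M-\max_{p\in\mathcal P_h}q_{p,\alpha}\le\omega(h)$. The last assertion follows. □

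### 5.3 Proof of Theorem 2

Put $\zeta=\lambda/w$ and $\Lambda=(\sqrt L+\sqrt\lambda)^2$, and let $n_G$ be the right-hand side in b). By passing to subsequences we may assume that $\Delta/\bar\alpha$ and $\zeta/L$ converge in $[0,\infty]$.

We first record some properties of $\mu$. The inequality $1-e^{-\theta}\le\min\{1,\theta\}$ and the choice $\theta=1$ give
$$L+\zeta\le\mu\le2(L+\zeta).\tag{10}$$
The infimum defining $\mu$ is attained, and the first order condition reads $e^{-\theta}=\zeta/\mu$. Hence
$$\mu\,(1-s+s\log s)=L\qquad\text{for }s=\zeta/\mu .\tag{11}$$
Moreover,
$$\inf_{\theta>0}\ \limsup\frac{L+\theta\zeta}{(1-e^{-\theta})\,\mu}=1 .\tag{12}$$
If $\zeta/L$ has a limit in $(0,\infty)$, this holds because $\mu$ is monotone and homogeneous in $(L,\zeta)$. If the limit is $0$ or $\infty$, use (10) and let $\theta\to\infty$ or $\theta\to0$, respectively. In particular, $\mu\sim L$ if $\zeta/L\to0$.

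**Upper bounds.** We apply Lemma 2. For $x\le\Delta$,
$$J_s(x)\ge J_0(x)\ge\frac{x^2}{2\alpha\bar\alpha(1+\Delta/\bar\alpha)^2}.$$
Since $\min_s\{\lambda/s+L/(1-s)\}=\Lambda$, we get
$$n^*\le(1+o(1))(1+\Delta/\bar\alpha)^2\,n_G .\tag{13}$$

The second derivative of $x\mapsto D(0,x)$ is $\bar\alpha/(\bar\alpha+x)^2+\alpha/(\alpha-x)^2$. As $\Delta/\alpha\to0$, it follows that $J_0(x)\sim D(0,x)$ uniformly in $0<x\le\Delta$. If $\lambda/L\to0$, the choice $s=\sqrt{\lambda/L}$ gives the upper bound in d).

Now let $\Delta/\bar\alpha\to\infty$. Fix $\theta>0$ and put $s=1-\theta/w$, which tends to one. Integrating the first term in the definition of $J_s$ yields
$$s(1-s)J_s(x)\ge(\bar\alpha+x)\Big(s-\Big(\frac{\bar\alpha}{\bar\alpha+x}\Big)^{1-s}\Big).$$
For $x=\Delta\phi(u)$ with $\phi(u)>0$, the right-hand side divided by $\Delta$ tends to $(1-e^{-\theta})\phi(u)$. By Fatou's lemma,
$$\Psi(s)\le(1+o(1))\frac{L+\theta\zeta}{(1-e^{-\theta})\,\Delta h^l\int\phi}.$$
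With (12), this is the upper bound in c).

**Reduction to Bernoulli observations.** Take a procedure $\hat M$ with budget $n=n^*$ that has the required accuracy. All right-hand sides in the theorem are continuous in $\epsilon$. So we can choose $\epsilon'>\epsilon$ with $\epsilon'\sim\epsilon$ such that they change by a factor $1+o(1)$ when $\epsilon$ is replaced by $\epsilon'$. From now on, $h$, $\Delta$ and the quantities derived from them are defined with $\epsilon'$.

Consider outputs with values in $\{0,2\epsilon'\}$.

- In the null model, the value $2\epsilon'$ has probability $\bar\alpha$ for every $p$. Then $M=0$, and (A) holds because $c_1\delta^\gamma\le\alpha$.
- In model $u\in\mathcal P$, this value has probability
$$\bar\alpha+\Delta\phi((p-u)/h)=\bar\alpha+c_1(2\epsilon'-C\|p-u\|_\infty^r)_+^\gamma .$$
Then $M=2\epsilon'$, and (A) holds with $p^*=u$. For $t\le2\epsilon'$ this follows from the display, and for larger $t$ we have $G_p(M-t)=0$.

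By Lemma 3, the event $A=\{\hat M\le\epsilon\}$ satisfies the assumptions of Lemma 4. Part a) of that lemma gives the lower bound in d).

For the other lower bounds we use that, for $x,x'\in[0,\Delta]$ and $s\in[0,1]$,
$$D(x,x')\le\frac{(x-x')^2}{2\bar\alpha(\alpha-\Delta)},\qquad D(sx,x)\le\frac{(1-s+s\log s)\,x}{\alpha-\Delta},\qquad D(x,0)\le(w+1)x .\tag{14}$$
The first two bounds follow from (2), using $\bar\alpha+t\ge\bar\alpha$ and $\bar\alpha+t\ge t$, respectively. The third holds because the derivative of $x\mapsto D(x,0)$ is $\log(1+x/\bar\alpha)+\log(\alpha/(\alpha-x))$.

If $\zeta/L$ does not tend to zero, then $L=O(\zeta)$. In that case $w/\lambda=1/\zeta\to0$, so Lemma 4 b) is available.

**Lower bound when $\Delta/\bar\alpha$ is bounded.** Here $w$ is bounded. We claim that $n^*\ge(1-o(1))n_G$.

If $\zeta/L\to0$, then $\Lambda\sim L$, and the claim follows from Lemma 4 a) and the first bound in (14). Otherwise $\Lambda=O(\lambda)$. Take
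$$s=\sqrt{\lambda/\Lambda},\qquad f=\frac{\Delta^2\phi^2}{2\bar\alpha(\alpha-\Delta)\Lambda}.$$
Since $s^2\Lambda=\lambda$, $(1-s)^2\Lambda=L$ and $\Lambda\le\lambda^2$, the first bound in (14) gives (8). The claim follows from Lemma 4 b).

Together with (13), this proves b). It also proves a) in this case, because $\Delta=O(\alpha\bar\alpha)$ and $\Lambda\asymp L+\zeta$.

**Lower bound when $\Delta/\bar\alpha\to\infty$.** Here $w\to\infty$ and $\alpha-\Delta\to1$.

If $\zeta/L\to0$, use Lemma 4 a), the second bound in (14) with $s=0$, and $\mu\sim L$. Otherwise (10) gives $w\mu=O(\lambda)$. Take
$$s=\frac\zeta\mu,\qquad f=\frac{(1+1/w)\,\Delta\phi}{(\alpha-\Delta)\,\mu}.$$
The third bound in (14) gives $D(s\Delta\phi,0)\le\lambda f$ and $D(\Delta\phi,0)\le w\mu f\le\lambda^2f$. The second bound and (11) give $D(s\Delta\phi,\Delta\phi)\le Lf$. So Lemma 4 b) applies.

In both cases $n^*\ge(1-o(1))\,\mu/(\Delta h^l\int\phi)$. This proves c), and by (10) also the remaining case of a). □

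### 5.4 Proof of Theorem 3

For $\gamma=1$ we have
$$\int\phi^2=2^l\int_0^1l\,t^{l-1}(1-t^r)^2\,dt=\frac{2^{l+1}r^2}{(l+r)(l+2r)} .$$
So the asserted expression equals $n_G$. Since $\mathcal M_{DH}\subseteq\mathcal M_A$, Theorem 2 b) gives the upper bound.

For the lower bound we construct models in $\mathcal M_{DH}$ whose outputs can be generated from Bernoulli observations. Fix $c'>c>c_1$ with $c\delta<\min\{\alpha,\bar\alpha\}$. Let $g_0$ be the density equal to $c$ on $[-\alpha/c,\bar\alpha/c]$. Since $c'>c$, there is a continuous function $\psi$ that vanishes near $0$ and satisfies
$$-\frac{c'}\alpha\le\psi\le\frac{c'}{\bar\alpha},\qquad\int_{-\alpha/c}^0\psi=-1,\qquad\int_0^{\bar\alpha/c}\psi=1 .$$

Put $g_\theta=g_0(1+\theta\psi)$. For all sufficiently small $\theta\ge0$ this is a density, and it is continuous and greater than $c_1$ on a neighborhood of $[\theta-\delta,\theta+\delta]$. Its distribution function at $\theta$ equals $(\alpha-c\theta)+c\theta=\alpha$. So its $\alpha$-quantile is $\theta$.

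Choose $\epsilon'$ as in Section 5.3. In the null model, let the output have density $g_0$ for every $p$. In model $u$, let it have density $g_{\theta_u(p)}$, where
$$\theta_u(p)=(2\epsilon'-C\|p-u\|_\infty^r)_+ .$$
All these models satisfy (D), and they satisfy (H) because $r\le1$. Their maximal quantiles are $0$ and $2\epsilon'$, respectively.

By the bounds on $\psi$, the functions $g^-=g_0(1-\bar\alpha\psi/c')$ and $g^+=g_0(1+\alpha\psi/c')$ are densities, and
$$g_\theta=(\alpha-c'\theta)\,g^-+(\bar\alpha+c'\theta)\,g^+ .$$
Hence a draw from $g_\theta$ can be generated from a Bernoulli variable with mean $\bar\alpha+c'\theta$, by a randomization that does not depend on $\theta$. We include this randomization in $\xi$.

By Lemma 3, a $k$-stage procedure with the required accuracy on $\mathcal M_{DH}$ then yields an event $A=\{\hat M\le\epsilon\}$ as in Lemma 4, with $\Delta=2c'\epsilon'$. The argument of Section 5.3 for bounded $\Delta/\bar\alpha$ gives
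$$n_k^*(\epsilon,\beta,\mathcal M_{DH})\ge(1-o(1))\,(c_1/c')^2\,n_G .$$
Letting $c'\downarrow c_1$ proves the theorem. □
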